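\documentclass[oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}
\usepackage[noend]{algorithmic}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
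\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}

\title{Limits of Algorithmic Reproducibility in Convex Optimization:\\
A Converse to Regularization and the Value of Exact Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularization makes convex optimization reproducible, because two runs that approach the solution of one strongly convex problem also approach each other. We prove a converse. In any oracle model that allows padding with known functions, a reproducible $\epsilon$-accurate algorithm yields, with no additional queries, an estimator for the solution of a $\Theta(\epsilon)$-strongly convex problem. Estimation lower bounds thus become reproducibility lower bounds for all randomized algorithms, even when the two runs share their seed. Our main application concerns algorithms that may use $K$ exact gradients besides any number of $\delta$-inexact ones. For smooth convex minimization in high dimension, the optimal squared deviation is $\Theta(\delta^2/(\epsilon^2(K+1)))$ until $K$ reaches order $1/\sqrt\epsilon$, where it drops to zero. For smooth convex-concave minimax problems the same law holds, up to logarithmic factors, until $K$ reaches order $1/\epsilon$. We also determine, up to a logarithm, the trade-off between reproducibility and gradient complexity for the oracle of Devolder, Glineur and Nesterov.
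\end{abstract}

\tableofcontents

\section{Introduction}

Two runs of the same training code can return different models, in part because fast gradient computations are not deterministic. Deterministic kernels and higher precision are available, but they can be much slower \cite{zhuang}. One would like to use them for a few gradients and compute the rest cheaply.

Ahn et al.\ \cite{ahn} measure irreproducibility by the squared distance between the $\epsilon$-accurate outputs of two runs. For smooth convex minimization with gradient errors of size $\delta$, they show that gradient descent has deviation $\cO(\delta^2/\epsilon^2)$ and that no linear-span method does better. Zhang, Yang, Karbasi and He \cite{zykh} propose a general recipe: add a quadratic regularizer of strength $\Theta(\epsilon)$, and locate the regularized solution as precisely as the oracle permits. For convex-concave minimax problems this gives deviation $\cO(\delta^2/\epsilon^2)$ at near-optimal gradient complexity.

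The recipe seems to ask for more than is needed. Two runs only have to agree on \emph{some} $\epsilon$-accurate point, and there are many such points. Some may be far easier to find than the regularized solution. This raises our first question: \emph{Can an algorithm be more reproducible than regularization allows?}

Reproducibility under mixed oracles is listed as an open direction in \cite{zykh}. We study the mixture suggested by the trade-off above. For linear systems, iterative refinement shrinks the error geometrically with each accurately computed residual \cite{carson}, so one may hope that a handful of exact gradients makes two runs nearly identical. This is our second question: \emph{How much reproducibility do $K$ exact gradients buy?}

\subsection{Our Contributions}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.45}
\caption{Deviation with $K$ exact gradients and free $\delta$-inexact gradients, where $n=K+1$, $\ell=D=1$ and $c>0$ is a universal constant. The lower bound holds for all randomized algorithms. In the last column, $\tilde\cO$ hides a factor $\log^2(2+1/(\epsilon n))$.}
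\label{tab}
\begin{tabular}{lcccc}
\toprule
& \multicolumn{2}{c}{Minimization} & \multicolumn{2}{c}{Minimax}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}
& Exact gradients & Deviation & Exact gradients & Deviation\\
\midrule
Previous work \cite{ahn,zykh} & $0$ & $\cO(\delta^2/\epsilon^2)$ & $0$ & $\cO(\delta^2/\epsilon^2)$\\
Exact methods \cite{nesterov,nemirovski} & $\cO(1/\sqrt\epsilon)$ & $0$ & $\cO(1/\epsilon)$ & $0$\\
Algo.~\ref{algo} (Thm.~\ref{thm:upper}) & $K$ & $\cO(\delta^2/(\epsilon^2n))$ & $K$ & $\tilde\cO(\delta^2/(\epsilon^2n))$\\
Lower bound (Thm.~\ref{thm:lower}) & $n\le c/\sqrt\epsilon$ & $\Omega(\delta^2/(\epsilon^2n))$ & $n\le c/\epsilon$ & $\Omega(\delta^2/(\epsilon^2n))$\\
\bottomrule
\end{tabular}
\end{table}

First, we prove a converse to the regularization framework (Theorem~\ref{thm:converse}). Suppose that a given oracle and query budget cannot locate the solution of a $\Theta(\epsilon)$-strongly convex problem to within a fixed fraction of its initial distance $\rho$. Then every $\epsilon$-accurate algorithm with that oracle and budget has deviation $\Omega(\rho^2)$. The reduction treats the algorithm as a black box, and it covers minimization and minimax problems together.

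Second, we determine the value of exact gradients (Table~\ref{tab}). With $K$ of them the deviation can be divided by $K+1$, up to logarithms in the minimax case. It cannot be reduced further until $K$ is, up to a constant, large enough to solve the problem with no inexact gradients at all. In particular, for every $\delta>0$, however small, identical outputs require as many exact gradients, up to a constant, as if the inexact oracle did not exist. The bound of \cite{ahn} concerns $K=0$, and we know of no earlier lower bound for $K\ge1$.

Third, we treat the oracle of Devolder, Glineur and Nesterov \cite{dgn14}, on which a conjecture in \cite{zykh} is based. With error $\eta$ and $T\ge\tilde\Omega(1/\sqrt\epsilon)$ queries, the optimal deviation is $\tilde\Theta(\eta/\epsilon+\eta/(\epsilon^2T))$ (Section~\ref{sec:dgn}). For this oracle, every accelerated algorithm loses a factor $\tilde\Omega(1/\sqrt\epsilon)$ in reproducibility.

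\subsection{Related Works}

\paragraph{Regularization and Stability.}
Regularization is a classical route to algorithmic stability \cite{ssss}, and Attia and Koren \cite{attia} use it to stabilize first-order methods in a black-box way. Like \cite{zykh}, they pass from strongly convex optimization to stability. Our reduction goes in the opposite direction.

\paragraph{Lower-Bound Techniques.}
Hiding one instance among independent simulated copies is the direct-sum argument of communication complexity \cite{cswy}. It has been used for distributed estimation \cite{garg} and for statistical replicability \cite{hopkins}. Our estimation problems are built from the chains of \cite{ny,nesterov,ouyang}. Flat regions that defeat randomized algorithms are taken from Woodworth and Srebro \cite{ws}, and oracles that withhold the next coordinate of a chain from Arjevani et al.\ \cite{arjevani}. For the minimax case we construct a convex-concave link that has both a flat region and a bounded gradient.

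\paragraph{Inexact and Mixed Oracles.}
Convergence under inexact oracles is studied in \cite{dgn13,dgn14,dg,gaucher}, and oracles with several prices and precisions in \cite{gupta,paing}. These works bound the optimization error. In our problem the cheap oracle may already suffice for accuracy, and only the agreement of two runs is at stake. Our upper bound combines known tools: the proximal extragradient step \cite{solodov}, used in the manner of gradient sliding \cite{lan}, and recursive regularization \cite{allenzhu,chenluo}.

\section{Preliminaries in Algorithmic Reproducibility}

\paragraph{Notation.}
Norms are Euclidean, $\Pi_{\mathcal C}$ is the projection onto $\mathcal C$, and $\tilde\cO$ hides logarithmic factors. For $z=(x,y)$ we write
\[
V_F(z)=(\nabla_xF(x,y),-\nabla_yF(x,y)),\qquad Q(z)=\tfrac12\norm x^2-\tfrac12\norm y^2 .
\]
A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. We call $F$ $\mu$-SC-SC (strongly convex, strongly concave) if $F-\mu Q$ is convex-concave. In that case $V_F$ is $\mu$-strongly monotone. We consider $\min_{x\in\cX}\max_{y\in\cY}F(x,y)$ on $\cZ=\cX\times\cY$, with duality gap
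\[
\gap_F(x,y)=\max_{y'\in\cY}F(x,y')-\min_{x'\in\cX}F(x',y).
\]
Minimization is the case in which $y$ is absent. If $F$ is $\mu$-SC-SC with saddle point $z^*$ on $\cZ$, then
\begin{equation}\label{eq:growth}
\tfrac\mu2\norm{z-z^*}^2\le F(x,y^*)-F(x^*,y)\le\gap_F(z)\qquad\text{for all }z\in\cZ .
\end{equation}

\begin{assumption}\label{asp:obj}
The function $F$ is convex-concave and $\ell$-smooth on $\R^{d_x}\times\R^{d_y}$. The sets $\cX$ and $\cY$ are the balls of radius $D$ about the origin. The target accuracy satisfies $\kappa:=\ell D^2/\epsilon\ge1$.
\end{assumption}

Our upper bounds also hold for closed convex subsets of these balls that contain the origin.

\begin{definition}
A \emph{query} consists of a point and a type, such as ``exact'' or ``inexact''. An \emph{oracle} is a memoryless, possibly randomized rule for answering queries. An \emph{oracle model} assigns to each $F$ in Assumption~\ref{asp:obj} a nonempty set $\fM(F)$ of admissible oracles. A \emph{budget} bounds the number of queries of each type in every run.
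\end{definition}

\begin{definition}\label{def:dev}
An algorithm is any randomized procedure that queries points of $\cZ$ within the budget and returns $\hat z=(\hat x,\hat y)\in\cZ$. It is \emph{$\epsilon$-accurate} if
$\max_{y\in\cY}\E F(\hat x,y)-\min_{x\in\cX}\E F(x,\hat y)\le\epsilon$
for every $F$ and every admissible oracle. Its \emph{deviation} is
\[
\Delta^2=\sup_F\ \sup_{O,O'\in\fM(F)}\E\norm{\hat z-\hat z'}^2,
\]
where $\hat z$ and $\hat z'$ are the outputs of runs with the oracles $O$ and $O'$.
\end{definition}

All our results hold whether the two runs share their seed or use independent seeds. For deterministic errors, Definition~\ref{def:dev} is the notion of \cite{ahn,zykh}, in which the two runs may see different errors. For stochastic gradients those papers compare two runs with one and the same oracle, and we make no claim about that notion.

\section{A Converse to Regularization}

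The direct sum of $f_1,\dots,f_m$ is the function $(z_1,\dots,z_m)\mapsto\sum_jf_j(z_j)$. We need a single property of the oracle model.

\begin{assumption}[Padding]\label{asp:pad}
Let $F$ be the direct sum of $\ell$-smooth convex-concave functions $f_1,\dots,f_m$, and let $O\in\fM(f_i)$. A procedure that knows only $i$ and the functions $f_j$, $j\ne i$, can simulate an oracle in $\fM(F)$. It answers a query at $(z_1,\dots,z_m)$ using one query of the same type to $O$ at $z_i$.
\end{assumption}

Both models in this paper satisfy the assumption: one appends the exact gradients of the known blocks and adds their exact values.

From now on, $\mu:=256\,\epsilon/D^2$. Up to the constant, this is the regularization strength used in \cite{zykh}.

\begin{definition}\label{def:hard}
An \emph{instance of radius $\rho$} is a pair $(f,O)$ in which $f$ is $\ell$-smooth and $\mu$-SC-SC, its unconstrained saddle point $z_f$ satisfies $\norm{z_f}\le\rho$, and $O\in\fM(f)$. An \emph{estimator} is a randomized procedure that queries $O$ within the budget, and whose queries and output $\tilde z$ have norm at most $2D$. A finitely supported distribution over instances of radius $\rho$ on a common space is \emph{hard} if every estimator has $\E\norm{\tilde z-z_f}^2\ge\rho^2/16$.
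\end{definition}

\begin{theorem}\label{thm:converse}
Under Assumption~\ref{asp:pad}, let $0<\rho\le D$ and $m=\lfloor D^2/\rho^2\rfloor$. Let $\pi$ be a finitely supported distribution over instances of radius $\rho$ on $\R^{d_x}\times\R^{d_y}$. If some $\epsilon$-accurate algorithm on $\R^{md_x}\times\R^{md_y}$ has deviation $\Delta^2$, then some estimator with the same budget satisfies
\[
\big(\E\norm{\tilde z-z_f}^2\big)^{1/2}\le\Delta+\rho/8\qquad\text{when }(f,O)\sim\pi.
\]
In particular, if $\pi$ is hard, then $\Delta\ge\rho/8$.
\end{theorem}

The proof (Appendix~\ref{app:converse}) hides the instance among $m-1$ independent copies, whose oracles we simulate. One block carries only a $1/m$ share of the objective, so an accurate algorithm may ignore it. However, in a run that does not single out any block, the algorithm has to solve a typical block well. Reproducibility forces it to return nearly the same answer when the errors are aimed at that block.

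Iterating the theorem turns a reproducible algorithm into a solver for the regularized problem.

\begin{corollary}\label{cor}
Suppose that the model satisfies Assumption~\ref{asp:pad} and is invariant under translations of the variable. Suppose that in every dimension some $\epsilon$-accurate algorithm with a given budget has deviation at most $\Delta^2$, where $0<\Delta<D$. Let $\gamma\in(0,1/2)$ and $n_0=\lceil\log_{4/3}(D/\Delta)\rceil$. For every finite set $\cS$ of instances of radius $D$ on a common space, there is a randomized procedure that uses $\cO(n_0\log(n_0/\gamma))$ times the budget and, on each $(f,O)\in\cS$, returns a point within $56\Delta$ of $z_f$ with probability at least $1-\gamma$.
\end{corollary}

The procedure depends on $\cS$, but its cost does not. Locating the regularized solution to within $\cO(\Delta)$ is exactly how \cite{zykh} obtains deviation $\cO(\Delta^2)$. In this sense, and up to logarithmic factors in the budget, the answer to our first question is no.

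\section{Mixed Gradient Oracle for Minimization and Minimax Problems}

\begin{definition}
A \emph{mixed oracle} with error $\delta>0$ accepts two types of queries. An exact query at $z$ returns $F(z)$ and $\nabla F(z)$. An inexact query returns a vector $G(z)$ with $\norm{G(z)-\nabla F(z)}\le\delta$.
\end{definition}

Let $K^\star=\sqrt\kappa$ for minimization and $K^\star=\kappa$ for minimax problems. Accelerated gradient descent \cite{nesterov} and the extragradient method \cite{nemirovski}, respectively, are $\epsilon$-accurate after $\cO(K^\star)$ exact queries. Since they are deterministic, their deviation is zero. We study smaller budgets.

\subsection{Exact Gradients Help Little}

\begin{theorem}\label{thm:lower}
Let $0\le K\le T$ be integers with $K+1\le K^\star/20000$. For both minimization and minimax problems there is a dimension in which every $\epsilon$-accurate algorithm that makes at most $T$ queries to a mixed oracle, at most $K$ of them exact, satisfies
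\[
\Delta\ \ge\ \frac18\min\Big\{D,\ \frac{\delta D^2}{2560\,\epsilon\sqrt{K+1}}\Big\}.
\]
The dimension is at most $\log(T+2)$ times a polynomial in $K$ and $\epsilon/(\delta D)$.
\end{theorem}

The bound does not depend on $T$, which may be exponential in the dimension. The algorithm may choose adaptively where to spend its exact queries.

To prove it (Appendix~\ref{app:mixed}), we build a chain whose solution is spread over $\Theta(K+1)$ hidden coordinates and whose links all have gradients of norm at most $\delta$. An inexact query can omit the first unexplored link, so only exact queries advance along the chain. The solution has norm $\Theta(\delta/(\mu\sqrt{K+1}))$, and the chain is $\ell$-smooth as long as $K+1$ is a small multiple of $K^\star$. Theorem~\ref{thm:converse} then applies.

\begin{remark}
Suppose instead that the algorithm chooses an error tolerance for each query. The oracle may answer exactly when the tolerance is below $\delta$, and with $G$ otherwise. Theorem~\ref{thm:lower} therefore constrains the whole precision schedule. To reach $\Delta<D/8$, for every $k\le K^\star/20000$ some run must make $k$ queries with tolerance $\cO(\epsilon\Delta\sqrt k/D^2)$. In particular, $\Omega(K^\star)$ gradients need errors proportional to $\Delta$, and the geometric gain of iterative refinement is impossible for general smooth convex problems.
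\end{remark}

\subsection{A Matching Regularized Method}

Let $F_r=F+rQ$. For a function $\Psi$, define the residual
\[
\res_\Psi(z)=\dist\big(0,\,V_\Psi(z)+\cN_\cZ(z)\big),
\]
where $\cN_\cZ$ is the normal cone. Algorithm~\ref{algo} uses inexact queries only to decide where the next exact gradient is evaluated. Its tolerances are $\theta_k=9\delta$ for minimization and $\theta_k=(64+18\lceil\log_2(1+\ell/\alpha_k)\rceil)\delta$ for minimax problems.

\begin{algorithm}[ht]
\caption{Regularized Proximal Extragradient with $K$ Exact Gradients}\label{algo}
\begin{algorithmic}
\REQUIRE Regularization parameter $r>0$, number of rounds $n=K+1$, center $z_1=0$.
\FOR{$k=1,\dots,n$}
\STATE Set $\lambda_k=r(k-1)/2$, $\alpha_k=r+\lambda_k$ and $\Psi_k=F_r+\lambda_kQ(\cdot-z_k)$.
\STATE Using inexact queries, find $v_k\in\cZ$ with $\res_{\Psi_k}(v_k)\le\theta_k$ (Lemma~\ref{lm:inner}).
\STATE If $k<n$, make an exact query at $v_k$ and set $z_{k+1}=\Pi_\cZ\big((\lambda_kz_k-V_F(v_k))/\alpha_k\big)$.
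\ENDFOR
\ENSURE $\hat z=\frac{2}{n(n+1)}\sum_{k=1}^nk\,v_k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\Lambda=1$ for minimization and $\Lambda=\log(2+\kappa/(K+1))$ for minimax problems. Algorithm~\ref{algo} with $r=\epsilon/(2D^2)$ makes $K$ exact and $\tilde\cO(\kappa+K)$ inexact queries, and its deviation is
\[
\Delta^2=\cO\Big(\frac{\Lambda^2\delta^2D^4}{\epsilon^2(K+1)}\Big).
\]
Moreover, $\gap_F(\hat z)\le\epsilon$ whenever $\delta\le c\,\epsilon\sqrt{K+1}/(\Lambda D)$, where $c>0$ is a universal constant.
\end{theorem}

For minimization, the two theorems match up to constants. For minimax problems they match up to $\Lambda^2$, which is constant when $K=\Theta(K^\star)$. The transition at $K^\star$ is abrupt. Take $\ell=D=1$ and let $K$ be a small multiple of $K^\star$. The optimal deviation is then still $\Theta(\delta^2/\epsilon^{3/2})$ for minimization and $\Theta(\delta^2/\epsilon)$ for minimax problems, while a constant factor more exact gradients makes it zero.

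\section{Inexact First-Order Oracle for Minimization Problems}\label{sec:dgn}

\begin{definition}[\cite{dgn14}]
An \emph{$(\eta,\ell)$-oracle} for $F$ returns at $x$ a pair $(\tilde F(x),g(x))$ such that
\[
0\le F(x')-\tilde F(x)-\ip{g(x)}{x'-x}\le\tfrac\ell2\norm{x'-x}^2+\eta\qquad\text{for all }x'.
\]
\end{definition}

Fast methods necessarily accumulate the errors of this oracle \cite{dgn13,dgn14}. That fact concerns accuracy. When $\eta$ is so small that the accumulated error is far below $\epsilon$, it does not prevent two runs from agreeing. Theorem~\ref{thm:converse} supplies the missing step.

\begin{theorem}\label{thm:dgn}
Let $\kappa\ge512$, $\eta>0$ and $T\ge1$. There is a dimension in which every $\epsilon$-accurate algorithm for smooth convex minimization that makes at most $T$ queries to an $(\eta,\ell)$-oracle has
\[
\Delta^2=\Omega\Big(\min\Big\{D^2,\ \frac{\eta D^2}{\epsilon}\Big(1+\frac\kappa T\Big)\Big\}\Big).
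\]
\end{theorem}

The framework of \cite{zykh} attains this bound up to a logarithm, with a known base algorithm.

\begin{proposition}\label{prop:dgn}
Let $\sqrt{\kappa+1}\le M\le\kappa+1$ and $r=\epsilon/D^2$. The restarted intermediate gradient method of \cite{dg}, applied to $F_r$, attains deviation $\cO(\eta D^2\kappa/(\epsilon M))$ with $\cO(M\log(2+\epsilon/\eta))$ queries. It is $\epsilon$-accurate if $\eta\le c\,\epsilon M/\kappa$, where $c>0$ is a universal constant.
\end{proposition}

\begin{remark}
In \cite{zykh}, a $\delta$-inexact gradient of $F_r$ is converted into an oracle of this kind with $\eta=\Theta(\delta^2/\epsilon)$. This gives deviation $\cO(\delta^2/\epsilon^{5/2})$ at the accelerated rate, which the authors conjecture to be unavoidable for their framework. With that value of $\eta$ and $T=\tilde\cO(1/\sqrt\epsilon)$, Theorem~\ref{thm:dgn} gives $\tilde\Omega(\min\{1,\delta^2/\epsilon^{5/2}\})$. So the conjectured loss is real for the $(\eta,\ell)$-oracle, and it holds for all algorithms. It does not carry over to norm-bounded gradient errors on $\R^d$, where acceleration is compatible with a function error of $\cO(\delta^2/r)$ on $F_r$ \cite[Corollary 4.2]{gaucher}.
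\end{remark}

\section{Conclusion}

In high dimension, a reproducible algorithm for smooth convex problems must be able to solve the regularized problem to the precision at which its runs agree. This reduces reproducibility lower bounds to estimation lower bounds. It shows that $K$ exact gradients divide the optimal deviation by at most $\cO(K+1)$ until they nearly suffice on their own.

Three points are not settled here. Our minimax bounds differ by the factor $\Lambda^2$. For minimization, Algorithm~\ref{algo} uses $\tilde\cO(\kappa+K)$ inexact queries, and we have not tried to accelerate it. Finally, direct sums increase both the dimension and the Lipschitz constant, so low-dimensional and nonsmooth problems call for other arguments.

\appendix

\section{Proof of the Converse}\label{app:converse}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $\cA$ be the algorithm and let $(f,O)\sim\pi$. The estimator draws $I$ uniformly from $\{1,\dots,m\}$ and sets $f_I=f$. It draws the functions $f_j$, $j\ne I$, independently from the first marginal of $\pi$, so it knows them completely. The direct sum $F$ is $\ell$-smooth and $\mu$-SC-SC. Its saddle point $z_F=(z_{f_1},\dots,z_{f_m})$ satisfies $\norm{z_F}^2\le m\rho^2\le D^2$, so it lies in $\cZ$.

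By Assumption~\ref{asp:pad}, the estimator can run $\cA$ with an oracle in $\fM(F)$ within the same budget. It obtains an output $\hat z$ and returns the block $\tilde z=\hat z_I$. Its queries and its output are blocks of points of $\cZ$, so they have norm at most $2D$.

For the analysis, fix for each tuple $(f_1,\dots,f_m)$ one oracle in $\fM(F)$, chosen without reference to $I$. Let $\bar z$ be the output of a second run of $\cA$ with this oracle. Accuracy and \eqref{eq:growth} give $\E\norm{\bar z-z_F}^2\le2\epsilon/\mu$.

Conditionally on any value of $I$, the functions $f_1,\dots,f_m$ are i.i.d.\ with the same law. Hence $I$ is independent of $(f_1,\dots,f_m,\bar z)$. Using $m\ge D^2/(2\rho^2)$, we obtain
\[
\E\norm{\bar z_I-z_{f_I}}^2=\frac1m\E\norm{\bar z-z_F}^2\le\frac{2\epsilon}{\mu m}=\frac{D^2}{128m}\le\frac{\rho^2}{64}.
\]
Conditionally on $(f_1,\dots,f_m,I,O)$, the two runs use admissible oracles for the same function. Therefore $\E\norm{\hat z_I-\bar z_I}^2\le\E\norm{\hat z-\bar z}^2\le\Delta^2$. Minkowski's inequality proves the first claim. If $\pi$ is hard, then $\rho/4\le\Delta+\rho/8$.
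\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We maintain a center $z_0$ and a radius $\rho$ with $\norm{z_f-z_0}\le\rho$, starting from $z_0=0$ and $\rho=D$. While $\rho\ge56\Delta$, we perform the following round.

Let $\cS'$ consist of the instances in $\cS$ whose saddle point is within $\rho$ of $z_0$. After a translation by $z_0$, Theorem~\ref{thm:converse} gives, for every distribution on $\cS'$, an estimator with mean squared error at most $(\rho/56+\rho/8)^2=\rho^2/49$. The vectors of mean squared errors of estimators form a convex subset of $\R^{\cS'}$. If this set missed the open orthant in which all coordinates are below $\rho^2/48$, a separating hyperplane would give a distribution on which every estimator has error at least $\rho^2/48$. So one estimator has error below $\rho^2/48$ on all of $\cS'$. By Markov's inequality, its output is within $\rho/4$ of $z_f$ with probability at least $2/3$.

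Run this estimator $\cO(\log(n_0/\gamma))$ times independently. With probability at least $1-\gamma/n_0$, more than half of the outputs are within $\rho/4$ of $z_f$. In that case some output has more than half of all outputs within distance $\rho/2$, and every such output is within $3\rho/4$ of $z_f$. We take one as the new center and replace $\rho$ by $3\rho/4$. There are at most $n_0$ rounds, and a union bound completes the proof.
\end{proof}

\section{Lower Bounds for Reproducibility}

\subsection{Hiding a Chain}\label{app:hide}

Label each coordinate of $\R^N$ as primal or dual. For minimization, all coordinates are primal. Let $h:\R^N\to\R$ be convex-concave and $\ell_h$-smooth, let $\nu,s,\tau>0$, and let $w^*$ be the unique solution of $V_h(w)+\nu w=0$.

Split $\R^{Nd_0}$ into $N$ blocks of size $d_0$, and give block $i$ the label of coordinate $i$. Let $u_i$ be supported on block $i$, with independent uniform entries $\pm d_0^{-1/2}$ there. The matrix $U=(u_1,\dots,u_N)$ has independent orthonormal columns. Define
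\begin{equation}\label{eq:embed}
f(z)=\mu Q(z)+\frac{\mu s^2}{\nu}\,h(w),\qquad w=U^\top z/s .
\end{equation}
This function is $\mu$-SC-SC and $\mu(1+\ell_h/\nu)$-smooth, and $z_f=sUw^*$.

A \emph{response} is a map $R=(R^0,R^1):\R^N\to\R\times\R^N$. It answers a query at $z$ with
\begin{equation}\label{eq:answer}
\Big(\mu Q(z)+\frac{\mu s^2}{\nu}R^0(w),\ \ \mu\nabla Q(z)+\frac{\mu s}{\nu}UR^1(w)\Big).
\end{equation}
For $R=(h,\nabla h)$, this is the exact value and gradient of $f$. Let $P_k$ set all coordinates after the $k$-th to zero, and let
\[
E_k=\{w\in\R^N:\ |w_i|<\tau\text{ for all }i>k\}.
\]
We say that $R$ has \emph{speed} $j\in\{0,1\}$ if $R(w)=R(P_{k+j}w)$ and $R^1(w)=P_{k+j}R^1(w)$ whenever $0\le k\le N-j$ and $w\in E_k$.

\begin{lemma}\label{lm:hide}
Suppose that the budget allows at most $T$ queries, of which at most $K<N$ are answered by a response of speed one and the others by a response of speed zero. Suppose that $f$ is $\ell$-smooth, that the resulting oracle is admissible, and that for some $S>0$,
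\begin{equation}\label{eq:spread}
\norm{w^*}\le2S,\qquad\dist(w^*,E_K)\ge S/\sqrt2 .
\end{equation}
If $d_0\ge8(D/(s\tau))^2\log(4N(T+1))$, then the random matrix $U$ defines a hard distribution of radius $2sS$.
\end{lemma}

\begin{proof}
Fix an estimator and its seed. Consider a modified run in which a counter $k$ records the number of speed-one queries made so far. A query of speed $j$ is answered by \eqref{eq:answer} with $R(w)$ replaced by
\[
\big(R^0(P_{k+j}w),\ P_{k+j}R^1(P_{k+j}w)\big).
\]
This answer depends on $U$ only through $u_1,\dots,u_{k+j}$. We may therefore draw $u_k$ at the time of the $k$-th speed-one query. When the modified run produces a query or an output $z$ with the counter at $k$, the columns $u_i$, $i>k$, are independent of the past. Since $\norm z\le2D$, Hoeffding's inequality gives, for each such $i$,
\[
\Pr\big(|\ip{u_i}{z}|\ge s\tau\ \big|\ \text{past}\big)\le2\exp\Big(-\frac{d_0s^2\tau^2}{8D^2}\Big)\le\frac1{2N(T+1)} .
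\]
So with probability at least $1/2$, each of the at most $T+1$ points has $w\in E_k$ for its counter value $k$. On this event the modified answers equal the true ones, and by induction the two runs coincide. The output then satisfies $U^\top\tilde z/s\in E_K$, so
\[
\norm{\tilde z-z_f}\ge s\norm{U^\top\tilde z/s-w^*}\ge sS/\sqrt2 .
\]
Thus $\E\norm{\tilde z-z_f}^2\ge s^2S^2/4=(2sS)^2/16$, while $\norm{z_f}\le2sS$.
\end{proof}

\subsection{Mixed Gradient Oracle}\label{app:mixed}

We first construct a substitute for the product $xy$ that is flat near the origin and has a bounded gradient.

\begin{lemma}\label{lm:link}
For $0<\tau\le1$ there is an $8$-smooth convex-concave function $\chi:\R^2\to\R$ that vanishes on $[-\tau,\tau]^2$ and whose partial derivatives are bounded by $3$ in absolute value. On $[-1,1]^2$, they differ from those of $xy$ by at most $2\tau$.
\end{lemma}

\begin{proof}
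Let $\sigma$ be the odd function with $\sigma'(t)=\min\{1,(2-|t|)_+\}$, and let $\psi(t)=|t|-|\sigma(t)|$. Then $|\sigma|\le3/2$ and $|\psi'|=1-\sigma'$. Almost everywhere, $\psi''=|\sigma''|\le1$. On $[-1,1]$ we have $\sigma(t)=t$ and $\psi(t)=0$. Put
\[
\chi_1(x,y)=\sigma(x)\sigma(y)+\tfrac32\psi(x)-\tfrac32\psi(y).
\]
Its gradient is Lipschitz, and almost everywhere
\[
\partial_{xx}\chi_1=\sigma''(x)\sigma(y)+\tfrac32|\sigma''(x)|\in[0,3],\qquad
\partial_{yy}\chi_1\in[-3,0],\qquad \partial_{xy}\chi_1\in[0,1].
\]
Hence $\chi_1$ is convex-concave and $4$-smooth. It equals $xy$ on $[-1,1]^2$. Also $|\partial_x\chi_1|\le\frac32\sigma'(x)+\frac32(1-\sigma'(x))=\frac32$, and likewise $|\partial_y\chi_1|\le\frac32$. Now set
\[
\chi(x,y)=\chi_1(x,y)+\tau^2\chi_1(-x/\tau,\,y/\tau).
\]
The second term is convex-concave and $4$-smooth, equals $-xy$ on $[-\tau,\tau]^2$, and has partial derivatives bounded by $3\tau/2$. All the claims follow.
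\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Parameters.} Let $n=K+1$ and $q=\sqrt{1-1/(4n)}$. Set
\[
(a,\nu)=\Big(\frac1{1-q},\,\frac{(1-q)^2}{q}\Big)\ \text{ for minimization},\qquad
(a,\nu)=\Big(1,\,\frac{1-q^2}{q}\Big)\ \text{ for minimax}.
\]
We have $q^2\ge3/4$ and $1-q\ge1/(8n)$. In both cases, therefore, $a\ge1$, $\nu\le1$ and $a\nu q\ge1/(8n)$. Moreover, $1/\nu\le64n^2$ for minimization and $1/\nu\le4n$ for minimax. Let $N=\cO(n\log(2n))$ be the least integer with $q^N\le\nu/60$, and let $\tau=\nu/(60\sqrt N)$. Bernoulli's inequality gives $q^{2K}\ge3/4$, so $N>K$.

\smallskip
\emph{The chain.} Let $h=\sum_{i=0}^{N-1}h_i$ with $h_0(w)=-w_1$. For $i\ge1$, the links are defined as follows.
\begin{itemize}
\item For minimization, $h_i(w)=H_\tau(w_i-w_{i+1})$. Here $H_\tau$ is even, $H_\tau(0)=0$, and $H_\tau'(t)=\min\{1,(t-2\tau)_+\}$ for $t\ge0$.
\item For minimax, odd coordinates are primal and even coordinates are dual. We set $h_i(w)=\chi(w_i,w_{i+1})$ for odd $i$ and $h_i(w)=\chi(-w_{i+1},w_i)$ for even $i$.
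\end{itemize}
In both cases $h$ is convex-concave and $\norm{\nabla h_i}\le5$ for every $i$. For $i\ge1$, the link $h_i$ is $8$-smooth and vanishes when $|w_i|,|w_{i+1}|\le\tau$. Links of equal parity act on disjoint coordinates, so $h$ is $16$-smooth. The function \eqref{eq:embed} is thus $(17\mu/\nu)$-smooth. The hypothesis $n\le K^\star/20000$ gives $17\cdot256/\nu\le\kappa$, that is, $17\mu/\nu\le\ell$.

\smallskip
\emph{The solution.} Let $\bar w_i=aq^i$ for $1\le i\le N$. Let $\bar h$ be obtained from $h$ by replacing $H_\tau(t)$ with $t^2/2$ and $\chi(x,y)$ with $xy$.

For minimization, $\bar w_i-\bar w_{i+1}=q^i$, so for $i<N$ the $i$-th coordinate of $V_{\bar h}(\bar w)$ is $q^i-q^{i-1}=-\nu\bar w_i$. For minimax, the $i$-th coordinate of $V_{\bar h}(w)$ is $w_{i+1}-w_{i-1}$, with the convention $w_0=1$. At $\bar w$ this is $q^{i+1}-q^{i-1}=-\nu\bar w_i$. In both cases the first term is missing when $i=N$. Hence $\norm{V_{\bar h}(\bar w)+\nu\bar w}\le q^N$.

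At $\bar w$, all arguments of $H_\tau$ and $\chi$ lie in $[-1,1]$. Each coordinate occurs in at most two links, so the coordinates of $V_h(\bar w)$ and $V_{\bar h}(\bar w)$ differ by at most $4\tau$. Strong monotonicity gives
\[
\norm{w^*-\bar w}\le\frac{q^N+4\tau\sqrt N}{\nu}\le\frac5{60}.
\]
Let $S^2=\sum_{i\ge1}a^2q^{2i}=4na^2q^2\ge3$. Then $\norm{w^*}\le S+5/60\le2S$, and
\[
\dist(w^*,E_K)\ge S\sqrt{q^{2K}-q^{2N}}-\tau\sqrt N-\frac5{60}\ge0.86\,S-0.1\ge\frac S{\sqrt2}.
\]
So \eqref{eq:spread} holds.

\smallskip
\emph{The oracle.} Exact queries use the response $(h,\nabla h)$. Let $k<N$. On the open set $E_k$ we have $h=\sum_{i\le k}h_i$, which depends only on $w_1,\dots,w_{k+1}$. Since $P_{k+1}$ maps $E_k$ into itself, this response has speed one.

For inexact queries, let $k(w)=\min\{k\ge0:w\in E_k\}$. They return the vector part of \eqref{eq:answer} for the response
\[
R^0(w)=0,\qquad R^1(w)=\sum_{0\le i<k(w)}\nabla h_i(w).
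\]
If $w\in E_k$, then $k(P_kw)=k(w)\le k$, and the links in the sum involve only the first $k$ coordinates. So this response has speed zero. The difference $\nabla h(w)-R^1(w)$ equals $\nabla h_{k(w)}(w)$ if $k(w)<N$, and is zero otherwise. The error of an inexact query is therefore at most $5\mu s/\nu$ at every point. The oracle is admissible for all $s\le s_{\max}:=\nu\delta/(5\mu)$.

\smallskip
\emph{Conclusion.} We have
\[
2s_{\max}S=\frac{4\delta}{5\mu}\,a\nu q\sqrt n\ge\frac{\delta}{10\mu\sqrt n}.
\]
Choose $s\le s_{\max}$ such that $2sS=\rho:=\min\{D,\,\delta/(10\mu\sqrt n)\}$. Lemma~\ref{lm:hide} yields a hard distribution of radius $\rho$, and Theorem~\ref{thm:converse} gives $\Delta\ge\rho/8$. Substituting $\mu=256\epsilon/D^2$ gives the stated bound. The dimension is $\lfloor D^2/\rho^2\rfloor Nd_0$, which has the stated size.
\end{proof}

\subsection{Inexact First-Order Oracle}

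\begin{proof}[Proof of Theorem~\ref{thm:dgn}]
The assumption $\kappa\ge512$ means that $\mu\le\ell/2$. We construct hard distributions of every radius $\rho$ with $\rho^2\le\eta/(8\mu)$, and of every radius with $\rho^2\le\eta\ell/(4\mu^2T)$. The theorem follows by applying Theorem~\ref{thm:converse} with the largest of these radii that does not exceed $D$.

\smallskip
\emph{First distribution.} Let $H$ be the Huber function, with $H(0)=0$ and $H'(t)=\Pi_{[-1,1]}(t)$. For $\xi\in\{-1,0,1\}$ and $x\in\R$, put
\[
f_\xi(x)=\tfrac\mu2x^2+\mu s^2H(x/s-\xi).
\]
This function is $\mu$-strongly convex and $2\mu$-smooth, with minimizer $\xi s/2$. Since $|f_{\pm1}-f_0|\le\mu s^2$, the pair $(f_0(x)-\mu s^2,\,f_0'(x))$ is a $(2\mu s^2,\ell)$-oracle for both $f_1$ and $f_{-1}$. For a uniformly random sign, every estimator has mean squared error at least $\rho^2=s^2/4$. The oracle is admissible when $\rho^2\le\eta/(8\mu)$.

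\smallskip
\emph{Second distribution.} We use Section~\ref{app:hide} with $N=4T$, $K=T$, $\nu=2\mu/\ell\le1$ and $\tau=1/(30N^2)$. Let $b_i=2i\tau$, let $\mathcal P$ be the probability simplex in $\R^N$, and define
\[
\varphi(w)=\max_i\,(-w_i-b_i),\qquad
h(w)=\max_{p\in\mathcal P}\big\{-\ip p{w+b}-\tfrac12\norm p^2\big\}.
\]
The function $h$ is convex and $1$-smooth, with $\nabla h(w)=-\Pi_{\mathcal P}(-w-b)$ and $\varphi-\frac12\le h\le\varphi$. Hence \eqref{eq:embed} has smoothness constant $\mu+\ell/2\le\ell$.

The response is $R(w)=(\varphi(w)-\frac12,\,-e_i)$, where $i$ is the least index attaining $\varphi(w)$. Since $-e_i$ is a subgradient of $\varphi$ at $w$, and any two of the vectors $e_j$ are within $\sqrt2$ of each other,
\[
0\le h(w')-R^0(w)-\ip{R^1(w)}{w'-w}\le\tfrac12+\sqrt2\,\norm{w'-w}\le\tfrac12\norm{w'-w}^2+\tfrac32 .
\]
Thus \eqref{eq:answer} is a $(\frac34\ell s^2,\ell)$-oracle for $f$, and it is admissible when $s^2\le\eta/\ell$. If $w\in E_k$ and $j\ge k+2$, then
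\[
-w_j-b_j<-(2k+3)\tau<-w_{k+1}-b_{k+1}.
\]
So on $E_k$ the maximum is attained only at indices at most $k+1$, and $R$ has speed one.

Let $\bar w=\mathbf 1/(\nu N)$ and $S=\norm{\bar w}=1/(\nu\sqrt N)$. Since $\Pi_{\mathcal P}(-\bar w)=\nu\bar w$, we have $\norm{\nabla h(\bar w)+\nu\bar w}\le\norm b\le2\tau N^{3/2}$. Hence $\norm{w^*-\bar w}\le2\tau N^2S=S/15$. Also $\tau\sqrt N\le S/30$. It follows that $\norm{w^*}\le2S$ and
\[
\dist(w^*,E_T)\ge\Big(\frac{\sqrt3}2-\frac1{15}-\frac1{30}\Big)S\ge\frac S{\sqrt2}.
\]
Lemma~\ref{lm:hide} gives a hard distribution of radius $\rho=2sS$. The condition $s^2\le\eta/\ell$ is equivalent to $\rho^2\le\eta\ell/(4\mu^2T)$.
\end{proof}

\section{Upper Bounds for Reproducibility}

\subsection{Solving the Auxiliary Problems}

We use the following result of \cite[Section 4.1 and Appendix C.1]{zykh}. Let $\Psi$ be $\alpha$-SC-SC and $L$-smooth, with saddle point $z^*$ on $\cZ$. The projected extragradient method with stepsize $1/(2L)$ and $\delta$-inexact gradients satisfies
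\begin{equation}\label{eq:eg}
\norm{z_t-z^*}^2\le e^{-t\alpha/(8L)}\norm{z_0-z^*}^2+\frac{8\delta^2}{\alpha}\Big(\frac2L+\frac1\alpha\Big).
\end{equation}
Since $\alpha\le L$, it finds a point within $5\delta/\alpha$ of $z^*$ with $\tilde\cO(L/\alpha)$ queries.

For minimization, strong convexity and the definition of the normal cone give
\begin{equation}\label{eq:pl}
\Psi(z)-\min_\cZ\Psi\le\frac{\res_\Psi(z)^2}{2\alpha}.
\end{equation}

\begin{lemma}\label{lm:inner}
Let $\Psi$ be $\alpha$-SC-SC and $L$-smooth. With $\tilde\cO(L/\alpha)$ gradients of error at most $\delta$, one can find $v\in\cZ$ with $\res_\Psi(v)\le9\delta$ for minimization, and with $\res_\Psi(v)\le(64+18\lceil\log_2(L/\alpha)\rceil)\delta$ for minimax problems.
\end{lemma}

\begin{proof}
\emph{Minimization.} Iterate $x^+=\Pi_\cX(x-G(x)/L)$ and put $g=L\norm{x^+-x}$. Since $L(x-x^+)-G(x)\in\cN_\cX(x^+)$, we have $\res_\Psi(x^+)\le2g+\delta$. We stop and return $x^+$ as soon as $g\le4\delta$.

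Let $e$ and $e^+$ be the optimality gaps at $x$ and $x^+$, and suppose that $g>4\delta$. Smoothness, the projection inequality and \eqref{eq:pl} give
\[
e^+\le e-\frac{g^2}{2L}+\frac{\delta g}{L}\le e-\frac{g^2}{4L},\qquad
e^+\le\frac{(9g/4)^2}{2\alpha}\le\frac{3g^2}{\alpha}.
\]
Thus $(1+\alpha/(12L))\,e^+\le e$. After one such step the gap is at most $12L^2D^2/\alpha$, and every such step requires $e>4\delta^2/L$. The method therefore stops after $\tilde\cO(L/\alpha)$ steps.

\smallskip
\emph{Minimax.} Let $\beta_j=2^j\alpha$, $J=\lceil\log_2(L/\alpha)\rceil$ and $\Psi^0=\Psi$. For $j=0,\dots,J$, use \eqref{eq:eg} to find $c_j\in\cZ$ within $5\delta/\beta_j$ of the saddle point $c_j^*$ of $\Psi^j$, and set $\Psi^{j+1}=\Psi^j+\beta_jQ(\cdot-c_j)$. The function $\Psi^j$ is $\beta_j$-SC-SC and $(L+\beta_j)$-smooth, so the total cost is $\tilde\cO(L/\alpha)$.

The residual of $\Psi^{j+1}$ at $c_j^*$ is at most $\beta_j\norm{c_j^*-c_j}\le5\delta$. By strong monotonicity, $\norm{c_{j+1}^*-c_j^*}\le5\delta/\beta_{j+1}$. Summing the geometric series gives $\norm{c_J^*-c_j}\le10\delta/\beta_j$.

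The operator $W=V_{\Psi^J}$ is $2\beta_J$-Lipschitz. Let $\tilde W$ be an inexact evaluation of $W(c_J)$, and return $v=\Pi_\cZ(c_J-\tilde W/\beta_J)$. Since $c_J^*=\Pi_\cZ(c_J^*-W(c_J^*)/\beta_J)$,
\[
\norm{v-c_J^*}\le3\norm{c_J-c_J^*}+\frac{\delta}{\beta_J}\le\frac{16\delta}{\beta_J},\qquad
\norm{v-c_J}\le\frac{21\delta}{\beta_J}.
\]
As $\beta_J(c_J-v)-\tilde W\in\cN_\cZ(v)$, we get $\res_{\Psi^J}(v)\le3\beta_J\norm{v-c_J}+\delta\le64\delta$. Finally, $V_\Psi(v)=W(v)-\sum_{j<J}\beta_j(v-c_j)$, and each term of the sum has norm at most $8\delta+10\delta$.
\end{proof}

\subsection{Mixed Gradient Oracle}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The function $\Psi_k$ is $\alpha_k$-SC-SC and $(\ell+\alpha_k)$-smooth, where $\alpha_k=r(k+1)/2$ and $\ell/\alpha_k=4\kappa/(k+1)$. By Lemma~\ref{lm:inner}, the number of inexact queries is $\sum_{k\le n}\tilde\cO(1+\kappa/k)=\tilde\cO(\kappa+K)$.

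For the analysis, define $z_{n+1}$ by the same formula as the other centers. The point $z_{k+1}$ minimizes over $\cZ$ the $\alpha_k$-strongly convex function
\[
\phi_k(z)=\ip{V_F(v_k)}{z}+\tfrac r2\norm z^2+\tfrac{\lambda_k}2\norm{z-z_k}^2 .
\]
Its gradient at $v_k$ is $V_{\Psi_k}(v_k)$. By \eqref{eq:pl} and strong convexity, for every $z\in\cZ$,
\[
\phi_k(v_k)\le\phi_k(z_{k+1})+\frac{\theta_k^2}{2\alpha_k}\le\phi_k(z)-\frac{\alpha_k}2\norm{z-z_{k+1}}^2+\frac{\theta_k^2}{2\alpha_k}.
\]
Write $v_k=(x_k,y_k)$ and $z=(x,y)$. Since $F$ is convex-concave,
\begin{align*}
F_r(x_k,y)-F_r(x,y_k)&\le\ip{V_F(v_k)}{v_k-z}+\tfrac r2\norm{v_k}^2-\tfrac r2\norm z^2\\
&\le\frac{\lambda_k}2\norm{z-z_k}^2-\frac{\alpha_k}2\norm{z-z_{k+1}}^2+\frac{\theta_k^2}{2\alpha_k}.
\end{align*}
Multiply by $k$ and sum over $k\le n$. The distances telescope, because $\lambda_1=0$ and $k\alpha_k=(k+1)\lambda_{k+1}$. Using $k/(2\alpha_k)\le1/r$ and Jensen's inequality, we obtain
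\[
\gap_{F_r}(\hat z)\le\Gamma:=\frac{2}{r\,n(n+1)}\sum_{k=1}^n\theta_k^2 .
\]
For minimization, $\theta_k=9\delta$. For minimax, $\theta_k=\cO(\delta(\Lambda+\log(n/k)))$, and $\sum_{k\le n}\log^2(n/k)\le2n$. In both cases $\Gamma=\cO(\Lambda^2\delta^2/(rn))$.

By \eqref{eq:growth}, the output of every run is within $\sqrt{2\Gamma/r}$ of the saddle point of $F_r$. Hence $\Delta^2\le8\Gamma/r=\cO(\Lambda^2\delta^2/(r^2n))$, which is the stated bound. Also $\gap_F(\hat z)\le\Gamma+rD^2=\Gamma+\epsilon/2$, and the condition on $\delta$ ensures that $\Gamma\le\epsilon/2$.
\end{proof}

\subsection{Inexact First-Order Oracle}

\begin{proof}[Proof of Proposition~\ref{prop:dgn}]
We use \cite[Theorem 4.1]{dg}, with the Euclidean prox-function and no stochastic noise. It concerns an $\alpha$-strongly convex function on a closed convex set, equipped with an $(\eta,L)$-oracle and a starting point within $D$ of the minimizer. For every $p\in[1,2]$ and $k\ge1$, a deterministic method with $\cO(k(L/\alpha)^{1/p})$ queries reaches an optimality gap of at most
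\[
\tfrac12\alpha D^2e^{-k}+\cO\big((L/\alpha)^{1-1/p}\,\eta\big).
\]
Adding the value and gradient of the regularizer gives an $(\eta,\ell+r)$-oracle for $F_r$, so $L/\alpha=\kappa+1$. Choose $p$ with $(\kappa+1)^{1/p}=M$, and let $k=\lceil\log(2+\epsilon/\eta)\rceil$. The gap on $F_r$ is then at most $\Gamma=\cO(\eta\kappa/M)$. As before, $\Delta^2\le8\Gamma/r$, and the gap on $F$ is at most $\Gamma+rD^2/2=\Gamma+\epsilon/2$.
\end{proof}

\end{document}
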